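# On the necessity of generalized monotonicity for stable, dimension-free, global wellposedness of path-dependent FBSDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classes of fully coupled path-dependent forward-backward SDEs (FBSDEs) with random Lipschitz coefficients, in a Brownian filtration with an atomless initial σ-field. A class is defined by time-independent compact constraints on the difference quotients. It is *amplified* by taking several copies and mixing them by orthogonal matrices. This operation preserves Lipschitz bounds and the usual monotonicity conditions.

We first prove that all amplifications are well posed on $[0,T]$ if and only if a deterministic linear differential inequality, a bridge in the sense of Yong, has a solution. It suffices to test one amplification, of explicit size. Our main result assumes that this amplification of an $\varepsilon$-neighbourhood of the class is well posed on one sufficiently long interval. It concludes that the dynamics are monotone with respect to a constant indefinite quadratic form. For equal forward and backward dimensions, this is the Hu–Peng condition up to a linear change of variables, an exponential weight and a memory term. Finally, for coefficients without memory, we compute the exact dimension-free existence time from the Lipschitz constants.

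## 1. Introduction

The maximum principle turns a stochastic control problem into a boundary value problem for a state $X$ and a costate $Y$. Allowing the coefficients of such a system to depend on the past of the state gives the path-dependent FBSDE
$$
\begin{cases}
dX_t=b_t(X,Y_t,Z_t)\,dt+\sigma_t(X,Y_t,Z_t)\,dW_t, & X_0=\xi,\\
dY_t=-f_t(X,Y_t,Z_t)\,dt+Z_t\,dW_t, & Y_T=g(X).
\end{cases}
$$
Lipschitz continuity gives wellposedness for small $T$, provided the Lipschitz constants of $g$ and of $\sigma$ in $z$ have product less than one [1, 15, 7]. For Markovian equations with nondegenerate noise, PDE estimates remove the restriction on $T$ under boundedness assumptions [12, 4]. For random coefficients or degenerate noise, two general methods are available.

The first is the method of continuation of Hu and Peng [8] and Peng and Wu [16]. It requires a monotonicity condition. Yong [18, 19] generalized this condition to time-dependent quadratic forms, which he called bridges. See [20] for a later refinement and [10] for functional coefficients.

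The second method bounds the Lipschitz constant of a decoupling field. Ma, Wu, Zhang and Zhang [13] carry this out in dimension one, by comparing a characteristic BSDE with dominating ODEs. Their conditions are necessary for scalar linear equations with constant coefficients, and they leave higher dimensions open. Systems with a scalar forward component or a diagonal structure are treated in [21, 9], and maximal intervals are studied in [6]. Hu, Ren and Touzi [7] reach arbitrary dimensions and path-dependent coefficients. They introduce the norm $\|\mathrm x\|_{2,t}^2=|\mathrm x_t|^2+\int_0^t|\mathrm x_s|^2ds$ and compare the scalar ratio $|\Delta Y_t|^2/\|\Delta X\|_{2,t}^2$ with the solution of an ODE.

The reduction in [7] retains only norms and scalar products of increments, and so do the monotonicity conditions. This suggests two questions. How far can hypotheses that do not see the dimension go? Can they give wellposedness on long intervals without monotonicity? We answer both for classes of equations defined by time-independent compact constraints on difference quotients.

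1. A class and all its amplifications are well posed on $[0,T]$ exactly when the class has a bridge (Theorem 4.1).
2. If, after a small enlargement of the class, this holds for one sufficiently large $T$, then $(b,\sigma,f)$ satisfies a monotonicity condition with constant coefficients (Theorem 4.2). Conversely, this condition gives stable wellposedness on all intervals for compatible boundary conditions (Corollary 4.3).
3. For classes defined by Lipschitz constants we obtain the optimal dominating system. Without memory, it gives a formula for the maximal time (Theorem 4.4).

The diffusion may be degenerate and may depend on $Z$. The necessity statements concern whole classes of equations with random coefficients. They do not say that a single well-posed equation is monotone. Nor do they restrict theories based on nondegenerate noise, on an order structure, or on a fixed dimension.

The sufficiency of bridges is essentially Yong's method, although we need no link to an equation already known to be solvable. We are not aware of a published converse for multidimensional classes of FBSDEs. In deterministic robust control, quadratic criteria are known to become exact when the set of perturbations is suitably enlarged [14, 2], and we borrow this idea. We also borrow the use of convex duality to produce verification functions [17]. Indefinite Lyapunov forms are classical for exponential dichotomies of a single linear ODE [3].

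Two further ingredients drive the proofs. A diffusion on the orthogonal group realizes curves of Gram matrices as solutions of FBSDEs in a fixed finite dimension. A Harnack-type estimate then shows that a long stable bridge is uniformly nondegenerate, so that a piece of it can be closed into a periodic bridge and averaged.

Section 2 defines classes and their amplifications, and Section 3 introduces bridges. The results are stated in Section 4. The proofs of Theorems 4.1 and 4.2 are deferred to Section 5.

## 2. Notations and General Assumptions

Fix integers $d,n,k\ge1$ and $q\ge0$, and put $p=d+n$. Let $W$ be a $k$-dimensional Brownian motion, and let $\mathcal F_0$ be an atomless σ-field independent of $W$. We use the augmented filtration generated by $\mathcal F_0$ and $W$. This is the situation met whenever an equation in a Brownian filtration is restarted at a positive time.

The symbol $|\cdot|$ denotes the Euclidean norm of a vector or matrix, and $\|A\|$ is the operator norm. For $\Phi$ in the space $\mathbb S^p$ of symmetric matrices, we write $\Phi[\Gamma]=\operatorname{Tr}(\Gamma^\top\Phi\Gamma)$, where $\Gamma$ is a vector or a matrix with $p$ rows. For a continuous $\mathbb R^d$-valued path $\mathrm x$, let
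$$
m_t(\mathrm x)=\int_0^t|\mathrm x_s|^2ds,\qquad \|\mathrm x\|_{2,t}^2=|\mathrm x_t|^2+m_t(\mathrm x).
$$
The past will act through a variable $r\in\mathbb R^q$. The value $q=0$ describes coefficients without memory, and in that case we set $m_t\equiv0$.

Given a constant matrix $H\in\mathbb R^{d\times n}$, we consider
$$
\begin{cases}
dX_t=b_t(X,Y_t,Z_t)\,dt+\sigma_t(X,Y_t,Z_t)\,dW_t, & X_0=\xi+HY_0,\\
dY_t=-f_t(X,Y_t,Z_t)\,dt+Z_t\,dW_t, & Y_T=g(X).
\end{cases}\tag{2.1}
$$
The usual initial condition corresponds to $H=0$. A solution is an adapted triple with values in $\mathbb R^d\times\mathbb R^n\times\mathbb R^{n\times k}$ that satisfies (2.1) and
$$
\|(X,Y,Z)\|^2:=\mathbb E\Big[\sup_{t\le T}\big(|X_t|^2+|Y_t|^2\big)+\int_0^T|Z_t|^2dt\Big]<\infty .
$$

**Definition 2.1.** A *class* is a triple $\mathfrak C=(\mathcal A,\mathcal G,H)$. Here $\mathcal A$ is a nonempty compact set of linear maps
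$$
A:\ w=(x,y,z,r)\longmapsto(A^bw,A^\sigma w,A^fw)\in\mathbb R^d\times\mathbb R^{d\times k}\times\mathbb R^n,
$$
and $\mathcal G$ is a nonempty compact set of linear maps $G:\mathbb R^d\times\mathbb R^q\to\mathbb R^n$. Equation (2.1) *belongs to* $\mathfrak C$ if the following hold.

(i) For fixed arguments, $b,\sigma,f$ are progressively measurable and $g$ is $\mathcal F_T$-measurable. Moreover, $\xi\in L^2(\mathcal F_0)$, $g(0)\in L^2$ and $(b,\sigma,f)(0,0,0)\in L^2(dt\otimes d\mathbb P)$.

(ii) For every $(t,\omega)$ and any two arguments with difference $(\Delta\mathrm x,\Delta y,\Delta z)$,
$$
\begin{aligned}
(\Delta b_t,\Delta\sigma_t,\Delta f_t)&=A(\Delta\mathrm x_t,\Delta y,\Delta z,r)&&\text{for some }A\in\mathcal A,\ |r|^2\le m_t(\Delta\mathrm x),\\
\Delta g&=G(\Delta\mathrm x_T,r)&&\text{for some }G\in\mathcal G,\ |r|^2\le m_T(\Delta\mathrm x).
\end{aligned}
$$

The class is *well posed on $[0,T]$* if each of its equations has exactly one solution. An equation is *linear* if its coefficients are affine in $(\mathrm x,y,z)$.

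Taking balls for $\mathcal A$ and $\mathcal G$, with $q=1$, covers all coefficients that are Lipschitz in the sense of [7]. We put
$$
K_0=\max_{A\in\mathcal A}\|A\|,\qquad \mathcal A^\varepsilon=\{A+A':A\in\mathcal A,\ \|A'\|\le\varepsilon\},\qquad \mathfrak C^\varepsilon=(\mathcal A^\varepsilon,\mathcal G,H).
$$
Some statements become simpler under the following condition, which is assumed only where indicated.

**(S)** There is $A\in\mathcal A$ such that $A^\sigma(0,0,z,0)=0$ for all $z$.

Replacing $W$ by $-W$ changes $A$ into $A^-(x,y,z,r)=(A^b,-A^\sigma,A^f)(x,y,-z,r)$. An orthogonal matrix $O\in O(N)$ acts on $N$-tuples $\mathbf w=(w^1,\dots,w^N)$ by $(\mathbf wO)^j=\sum_iw^iO_{ij}$.

**Definition 2.2.** The *$N$-th amplification* $\mathfrak C_N=(\mathcal A_N,\mathcal G_N,H_N)$ is the following class in dimensions $(dN,nN,qN)$, with the same Brownian motion. The set $\mathcal A_N$ consists of the maps
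$$
\mathbf w\longmapsto\big[(A_1\oplus\dots\oplus A_N)(\mathbf wO^\top)\big]O,\qquad A_j\in\mathcal A\cup\mathcal A^-,\quad O\in O(N).
$$
The set $\mathcal G_N$ is formed in the same way from $G_j\in\mathcal G$, and $H_N=H\oplus\dots\oplus H$.

**Remark 1.** Suppose that a set of hypotheses on difference quotients is preserved by direct sums, by orthogonal changes of coordinates and by reversing the sign of the noise. If it holds for $\mathfrak C$, then it holds for every $\mathfrak C_N$. This is what we mean by *dimension-free*. Euclidean Lipschitz bounds, one-sided Lipschitz bounds, and the monotonicity conditions of [8, 16] are of this kind.

## 3. Bridges and monotone classes

An *increment* is a triple $a=(A,w,m)$ with $A\in\mathcal A$, $w=(x,y,z,r)$ and $m\ge|r|^2$. We associate with it
$$
v=\binom xy,\qquad \beta=\binom{A^bw}{-A^fw},\qquad \Gamma=\binom{A^\sigma w}{z},\qquad |a|^2=|v|^2+|z|^2+m .
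$$
For $P=(\Phi,\psi)\in\mathbb V:=\mathbb S^p\times\mathbb R$, let
$$
P(a)=\Phi[v]+\psi m,\qquad \mathcal LP(a)=2\Phi v\cdot\beta+\Phi[\Gamma]+\psi|x|^2 .
$$
Thus $\mathcal LP(a)$ is the Itô drift of $\Phi[(\Delta X_t,\Delta Y_t)]+\psi m_t(\Delta X)$. When $q=0$, we always take $m=\psi=0$ and $\mathbb V=\mathbb S^p$.

**Definition 3.1.** A *bridge* for $\mathfrak C$ on $[0,T]$ is a Lipschitz map $P=(\Phi,\psi):[0,T]\to\mathbb V$ such that, for some $c>0$,
$$
\begin{aligned}
&\text{(B1)}&& \dot P_t(a)+\mathcal LP_t(a)\le-c|a|^2 &&\text{for a.e. }t\text{ and all increments }a,\\
&\text{(B2)}&& \Phi_0[(Hy,y)]\le-c|y|^2 &&\text{for all }y,\\
&\text{(B3)}&& \Phi_T[(x,G(x,r))]+\psi_Tm\ge c(|x|^2+m)&&\text{for all }G\in\mathcal G,\ x,\ m\ge|r|^2 .
\end{aligned}
$$

**Definition 3.2.** The set $\mathcal A$ is *monotone* if there are $\lambda\in\mathbb R$, $c>0$ and a constant $P=(\Phi,\psi)\in\mathbb V$ such that
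$$
\mathcal LP(a)-\lambda P(a)\le-c|a|^2\quad\text{for all increments }a, \tag{3.1}
$$
where $\Phi$ has signature $(d,n)$, and $\psi>0$ if $q\ge1$. Signature $(d,n)$ means $d$ positive and $n$ negative eigenvalues.

For $d=n$, $q=0$, $\lambda=0$ and $\Phi[v]=x\cdot y$, inequality (3.1) reads
$$
\Delta b\cdot\Delta y-\Delta f\cdot\Delta x+\operatorname{Tr}(\Delta\sigma^\top\Delta z)\le-c\big(|\Delta x|^2+|\Delta y|^2+|\Delta z|^2\big).
$$
This is the condition of Hu and Peng [8]. Every form of signature $(d,d)$ becomes $x\cdot y$ after a linear change of the variables $(x,y)$.

**Lemma 3.3.** Let $P:(0,T)\to\mathbb V$ have bounded variation. Suppose that (B1) holds in the sense of distributions, and that (B2) and (B3) hold for the limits $P_{0+}$ and $P_{T-}$. Then $\mathfrak C$ has a smooth bridge on $[0,T]$.

*Proof.* Convolve $P$ with a smooth probability density supported in $(-\eta,\eta)$. The result $P^\eta$ satisfies (B1) on $[\eta,T-\eta]$. Put $\kappa=1-2\eta/T$ and $\tilde P_t=P^\eta_{\eta+\kappa t}$. Since $P$ is bounded,
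$$
\dot{\tilde P}_t(a)+\mathcal L\tilde P_t(a)\le\big(-\kappa c+C(1-\kappa)\big)|a|^2 .
$$
Also $\tilde P_0\to P_{0+}$ and $\tilde P_T\to P_{T-}$ as $\eta\to0$. Hence $\tilde P$ is a bridge for small $\eta$. ∎

**Lemma 3.4.** Let $P$ be a smooth bridge. Then $\Phi_t$ has signature $(d,n)$ for every $t$. If $q\ge1$, then $\psi$ is positive and decreasing. Under (S), $\Phi_t[(0,y)]\le-c|y|^2$ for all $t$ and $y$.

*Proof.* The claim on $\psi$ follows from (B1) and (B3) with $m=1$ and all other variables zero. For $A\in\mathcal A$, put $\Gamma_A(z)=\binom{A^\sigma(0,0,z,0)}{z}$. By (B1),
$$
\Phi_t[\Gamma_A(z)]\le-c|z|^2. \tag{3.2}
$$
This gives the last claim. It also shows that $\Phi_t$ has at least $n$ negative eigenvalues, because the range of $\Gamma_A$ has dimension $nk$. By (B3), $\Phi_T$ therefore has signature $(d,n)$.

Suppose that some $\Phi_t$ is singular, and let $t_0<T$ be the last such time. The signature is $(d,n)$ on $(t_0,T]$, so $\Phi_{t_0}$ has exactly $n$ negative eigenvalues. Let $E_-$ be the span of their eigenvectors, and let $E=E_-^\perp$. By (3.2) and a dimension count,
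$$
\mathbb R^{p\times k}=E^k\oplus\operatorname{range}\Gamma_A. \tag{3.3}
$$
Take a unit vector $v\in\ker\Phi_{t_0}$, together with $r=0$ and $m=0$. By (3.3) we can choose $z$ so that $\Gamma\in E^k$, and then $\Phi_{t_0}[\Gamma]\ge0$. Now (B1) gives $\dot\Phi_{t_0}[v]\le-c$. For $u\in E_-$, $s\in\mathbb R$ and $\eta\downarrow0$, it follows that
$$
\Phi_{t_0+\eta}[u+sv]\le-c'|u|^2-c\eta s^2+C\eta|u|(|u|+|s|)+o(\eta)(|u|^2+s^2).
$$
For small $\eta$, the form $\Phi_{t_0+\eta}$ is thus negative definite on a space of dimension $n+1$. This is a contradiction. ∎

## 4. Main Results

Throughout this section,
$$
N_0=2p^2+3p+6 .
$$

### 4.1 Wellposedness on a given interval

**Theorem 4.1.** For every class $\mathfrak C$ and every $T>0$, the following are equivalent.

(i) $\mathfrak C$ has a bridge on $[0,T]$.

(ii) $\mathfrak C_N$ is well posed on $[0,T]$ for every $N\ge1$.

(iii) Every linear equation of $\mathfrak C_{N_0}$ on $[0,T]$ has exactly one solution.

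The implication (ii)⇒(iii) is immediate. The other two are proved in Sections 5.1 and 5.2.

**Remark 2.** Assume (S) and $H=0$. By Lemma 3.4, the restriction of a smooth bridge to $[t,T]$ is again a bridge. The class is therefore well posed on all shorter intervals.

Consider also two solutions on $[t,T]$ with different square-integrable pasts. The process $\Phi_s[(\Delta X_s,\Delta Y_s)]+\psi_sm_s(\Delta X)$ is a supermartingale with nonnegative terminal value, so it is nonnegative. Lemma 3.4 then gives $|\Delta Y_s|\le C\|\Delta X\|_{2,s}$. This is the bound on the characteristic process of [7] that expresses regularity of the decoupling field.

### 4.2 Necessity of monotonicity

**Theorem 4.2.** Let $0<\varepsilon\le1$. There is $T_0=T_0(\varepsilon,d,n,K_0)$ with the following property. Suppose that $(\mathfrak C^\varepsilon)_{N_0}$ is well posed on $[0,T]$ for one value $T\ge T_0$. Then:

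(i) $\mathcal A$ is monotone.

(ii) For all sufficiently large $T'$, every $\mathfrak C_N$ is well posed on $[0,T']$. There are constants $\lambda$ and $C$, independent of $N$ and $T'$, such that two solutions with the same coefficients and with initial data $\xi,\xi'$ satisfy
$$
\mathbb E\int_0^{T'}e^{-\lambda t}\big(|\Delta X_t|^2+|\Delta Y_t|^2+|\Delta Z_t|^2\big)dt\le C\,\mathbb E|\xi-\xi'|^2 .
$$

(iii) If (S) holds and $H=0$, then every $\mathfrak C_N$ is well posed on $[0,T']$ for all $T'>0$.

The proof is given in Section 5.3. The theorem yields a characterization of monotonicity by wellposedness alone.

**Corollary 4.3.** The set $\mathcal A$ is monotone if and only if there are $\varepsilon>0$, $\mathcal G$ and $H$ such that all amplifications of $(\mathcal A^\varepsilon,\mathcal G,H)$ are well posed on all intervals. Under (S), one can take $H=0$.

*Proof.* The "if" part is Theorem 4.2. Conversely, assume (3.1). By compactness, it still holds for $\mathcal A^\varepsilon$, with a smaller $c$, when $\varepsilon$ is small.

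The $d$-dimensional subspaces on which $\Phi$ is positive definite form a nonempty open subset of the Grassmannian. Graphs over the $x$-variable are dense there, so $\Phi$ is positive definite on the graph of some $G_0$. In the same way, $\Phi$ is negative definite on some subspace $\{(Hy,y)\}$. Under (S), inequality (3.1) with $w=(0,0,z,0)$ and $m=0$ shows that $H=0$ works.

Take $\mathcal G=\{(x,r)\mapsto G_0x\}$. Then $e^{-\lambda t}P$ is a bridge on every interval, and Theorem 4.1 applies. ∎

**Remark 3.** The enlargement by $\varepsilon$ cannot be omitted. Take $q=0$, $H=0$, and let $\mathcal A$ consist of the two maps with $A^\sigma=0$ and $\beta=\pm v$. All amplifications are decoupled, hence well posed on all intervals. But (3.1) would require $(\pm2-\lambda)\Phi\le0$ for both signs, which no indefinite $\Phi$ satisfies.

### 4.3 The optimal dominating ODE

Let $H=0$. Fix $K_1>0$ and nonnegative constants $b_i,\sigma_i,f_i$ for $i=1,2,3$. Consider all equations that satisfy Definition 2.1(i) and
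$$
|\Delta\varphi_t|\le\varphi_1\|\Delta\mathrm x\|_{2,t}+\varphi_2|\Delta y|+\varphi_3|\Delta z|\quad(\varphi=b,\sigma,f),\qquad|\Delta g|\le K_1\|\Delta\mathrm x\|_{2,T}. \tag{4.1}
$$
Recall that $\|\mathrm x\|_{2,t}$ means $|\mathrm x_t|$ in the case without memory. Call $T$ *admissible* if all these equations, in all dimensions $(d,n,k)$, have exactly one solution on $[0,T]$.

**Theorem 4.4.**

(i) In the path-dependent case, $T$ is admissible if and only if there are positive $C^1$ functions $h,\psi$ and a continuous function $\lambda$ on $[0,T]$ such that $h_T>K_1^2$, $\psi_T>K_1^2$ and
$$
(\dot h-\lambda h+\psi)x^2+(\dot\psi-\lambda\psi)r^2+\lambda y^2-z^2+2hx\,\bar b+h\,\bar\sigma^2+2y\,\bar f<0 \tag{4.2}
$$
for all $t$ and all $(x,y,z,r)\in\mathbb R_+^4\setminus\{0\}$. Here $\bar\varphi=\varphi_1\sqrt{x^2+r^2}+\varphi_2y+\varphi_3z$.

(ii) In the case without memory, $T$ is admissible if and only if
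$$
K_1\sigma_3<1\qquad\text{and}\qquad T<T^*:=\int_{K_1^2}^{1/\sigma_3^2}\frac{dh}{F(h)},
$$
where $1/0=\infty$ and, with $s=\sigma_1+\sigma_2\sqrt h$,
$$
F(h)=2\sqrt h\,(f_1+f_2\sqrt h)+2h(b_1+b_2\sqrt h)+hs^2+\frac{(f_3\sqrt h+b_3h+\sigma_3hs)^2}{1-\sigma_3^2h}.
$$

In both cases, if $T$ is not admissible, then existence or uniqueness fails for a linear equation with $d=n=20$ and $k=1$.

*Proof.* Take $q=1$ in (i) and $q=0$ in (ii). Let $\mathcal A$ consist of all linear maps with $|A^\varphi w|\le\bar\varphi(|x|,|y|,|z|,|r|)$, and let $\mathcal G=\{\|G\|\le K_1\}$. These bounds are seminorms. By the Hahn–Banach theorem, any value that respects the bound at one point $w$ is attained by a map of the class. So the equations of this class are exactly those satisfying (4.1).

If (4.2) and the terminal inequalities hold, then
$$
P_t=e^{-\int_0^t\lambda}\big(\operatorname{diag}(h_tI_d,-I_n),\ \psi_t\big) \tag{4.3}
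$$
is a bridge in every dimension. For $m=|r|^2$, this follows from the Cauchy–Schwarz inequality and compactness. It extends to $m\ge|r|^2$ because (4.2) implies $\dot\psi-\lambda\psi<0$. Hence $T$ is admissible.

Conversely, suppose that all linear equations satisfying (4.1) with $d=n=20$ and $k=1$ are uniquely solvable. For the class with $d=n=k=1$ we have $N_0=20$, and its amplifications satisfy (4.1) by Minkowski's inequality. This scalar class therefore has a smooth bridge.

The class is invariant under changing the signs of $(y,z,f,g)$. Averaging the bridge with its image under this symmetry makes $\Phi$ diagonal. By Lemma 3.4, the bridge then has the form (4.3) with $h>0$. Choosing $A$ and $G$ that attain the bounds gives (4.2) and the terminal inequalities. This proves (i) and the last assertion. In case (ii), it gives the same criterion with $r$ and $\psi$ deleted.

It remains to solve that criterion. Taking $x=y=0$ in (4.2) gives $\sigma_3^2h<1$. Taking $x=1$ and $y=\sqrt h$, and maximizing over $z$, gives $\dot h+F(h)<0$. Since $h_T>K_1^2$, we obtain $K_1\sigma_3<1$ and $T<T^*$.

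Suppose now that these two conditions hold. For small $\eta>0$, the equation
$$
\dot h=-F(h)-\eta,\qquad h_T=K_1^2+\eta,
$$
has a solution on $[0,T]$ with $\sigma_3^2h<1$. Put $\bar\varphi=\varphi_1x+\varphi_2y+\varphi_3z$ on $\mathbb R^3$, and consider the quadratic form
$$
\mathfrak q_t=\dot hx^2-z^2+2hx\bar b+h\bar\sigma^2+2y\bar f .
$$
Its off-diagonal coefficients are nonnegative. So $\mathfrak q_t(x,y,z)\le\mathfrak q_t(|x|,|y|,|z|)<0$ at every nonzero point where $hx^2-y^2=0$.

Finsler's lemma [5] states that if a quadratic form $\mathfrak q$ is negative on the nonzero null vectors of a quadratic form $\mathfrak q'$, then $\mathfrak q-\lambda\mathfrak q'$ is negative definite for some real $\lambda$. This gives a suitable $\lambda$ for each $t$. The condition is open in $t$ and convex in $\lambda$, so a partition of unity makes $\lambda$ continuous. ∎

**Example 4.5.** Suppose there is no memory, and that all constants other than those named are zero.

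For $b_2=K_1=1$ we find $T^*=1$. This is the explosion time in the example of [6] recalled in [7].

For $\sigma_2=K_1=1$ we have $F(h)=h^2$, and again $T^*=1$. Yet the scalar equations of this class are well posed for every $T$ [21, Theorem 1.2 and Remark 1.4]. Amplification is therefore needed in Theorem 4.1.

## 5. Technical proofs

### 5.1 Proof of Theorem 4.1, (i)⇒(ii)

The quantities in (B1)–(B3) add over copies. They are invariant under $O(N)$ and under changing the signs of $(z,A^\sigma w)$. Hence $(\Phi\oplus\dots\oplus\Phi,\psi)$ is a bridge for $\mathfrak C_N$. By Lemma 3.3, it suffices to prove that a class with a smooth bridge is well posed.

**Step 1. Change of variables.** Put $J=\operatorname{diag}(I_d,-I_n)$. By Lemma 3.4, $\Phi_0=R_0^\top JR_0$ for some invertible $R_0$. Solve $\dot R=\frac12R\Phi^{-1}\dot\Phi$. Then $(R^{-1})^\top\Phi R^{-1}$ has zero derivative, so $\Phi_t=R_t^\top JR_t$ for all $t$.

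Superscripts $+$ and $-$ will denote the first $d$ and the last $n$ rows. Set
$$
U_t=R_t\binom{X_t}{Y_t},\qquad \tilde Z_t=\Big(R_t\binom{\sigma_t(X,Y_t,Z_t)}{Z_t}\Big)^-,
$$
and write $X^U$ for the first $d$ components of $R^{-1}U$.

We use the following consequence of invariance of domain. A continuous map of a Euclidean space into itself that multiplies all distances by at least a fixed positive constant is bijective, since its range is open and closed.

By (3.2), this applies to $Z_t\mapsto\tilde Z_t$ for fixed $(t,\omega,X,Y_t)$. The inverse is progressively measurable and Lipschitz in $(X,Y_t,\tilde Z_t)$. Its value at the origin is bounded by $C|\sigma_t(0,0,0)|$. By (B2), the same fact applies to $y\mapsto(R_0(\xi+Hy,y))^-$.

The pairs $(\mathrm x_T,\mathrm x)$ are dense in $\mathbb R^d\times L^2(0,T)$, so $g$ extends to a Lipschitz function $\hat g$ on that space. The inequality given by (B3) extends by continuity. Hence $x\mapsto(R_T(x,\hat g(x,\mathrm x)))^+$ is also a bi-Lipschitz bijection for each fixed $\mathrm x\in L^2(0,T)$.

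Equation (2.1) is thus equivalent to a system
$$
dU_t=B_t(U,\tilde Z_t)\,dt+\binom{\Sigma_t(U,\tilde Z_t)}{\tilde Z_t}dW_t,\qquad U_0^+=\tilde h(U_0^-),\qquad U_T^-=\tilde g(U_T^+,X^U). \tag{5.1}
$$
Its coefficients are Lipschitz, with the norm $\|\cdot\|_{2,t}$ on paths, and square integrable at the origin. Write $m_t=m_t(X^{\Delta U})$. For some $c\in(0,1)$, conditions (B1)–(B3) give
$$
\begin{gathered}
2J\Delta U_t\cdot\Delta B_t+|\Delta\Sigma_t|^2-|\Delta\tilde Z_t|^2+\dot\psi_tm_t+\psi_t|X^{\Delta U}_t|^2\le-c\big(|\Delta U_t|^2+|\Delta\tilde Z_t|^2\big),\\
|\Delta\tilde h|^2\le(1-c)|\Delta U_0^-|^2,\qquad|\Delta\tilde g|^2\le(1-c)\big(|\Delta U_T^+|^2+\psi_Tm_T\big).
\end{gathered}\tag{5.2}
$$

**Step 2. Continuation.** The conditions (5.2) are convex in $(B,\Sigma,\tilde h,\tilde g)$. Since $\dot\psi\le0$, they also hold for $(-\kappa JU_t,0,0,0)$ when $\kappa$ is large. For $\alpha\in[0,1]$, consider (5.1) with coefficients
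$$
\alpha(B,\Sigma,\tilde h,\tilde g)+(1-\alpha)(-\kappa JU_t,0,0,0)+\phi .
$$
Here $\phi=(\phi^B,\phi^\Sigma,\phi^h,\phi^g)$ is an arbitrary adapted forcing with finite $L^2$ norm $\|\phi\|$.

Take two solutions with different forcings, and put $I_t=J[\Delta U_t]+\psi_tm_t$. By (5.2) and Young's inequality,
$$
I_T\ge-C|\Delta\phi^g|^2,\qquad I_0\le-\tfrac c2|\Delta U_0^-|^2+C|\Delta\phi^h|^2 .
$$
The drift of $I$ is at most
$$
-c\big(|\Delta U_t|^2+|\Delta\tilde Z_t|^2\big)+C\big(\|\Delta U\|_{2,t}+|\Delta\tilde Z_t|\big)\big(|\Delta\phi^B_t|+|\Delta\phi^\Sigma_t|\big)+|\Delta\phi_t^\Sigma|^2 .
$$
Taking expectations gives
$$
\mathbb E|\Delta U_0|^2+\mathbb E\int_0^T\big(|\Delta U_t|^2+|\Delta\tilde Z_t|^2\big)dt\le C\|\Delta\phi\|^2 .
$$
Doob's inequality then yields $\|(\Delta U,\Delta\tilde Z)\|\le C\|\Delta\phi\|$, with $C$ independent of $\alpha$. In particular, solutions are unique.

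For $\alpha=0$ the system consists of a linear SDE and a linear BSDE that do not interact, so it is solvable for every $\phi$. Suppose that this holds at level $\alpha$. Move the difference between the coefficients at levels $\alpha'$ and $\alpha$ into the forcing. By the estimate just proved, this defines a contraction whenever $|\alpha'-\alpha|$ is below a constant independent of $\alpha$. After finitely many steps we reach $\alpha=1$. ∎

### 5.2 Proof of Theorem 4.1, (iii)⇒(i)

We begin with the realization of a curve of Gram matrices.

**Lemma 5.1.** Let $S:[0,T]\to\mathbb S^p$ be $C^1$ and positive definite. Let $V,B,\Gamma^1,\dots,\Gamma^k$ be bounded Borel functions of $t$ with values in $\mathbb R^{p\times N}$ such that
$$
VV^\top=S,\qquad\Gamma^lV^\top=0,\qquad VB^\top+BV^\top+\sum_l\Gamma^l(\Gamma^l)^\top=\dot S. \tag{5.3}
$$
Then there is an $O(N)$-valued process $O$, progressively measurable for the filtration of $W$, such that $\Theta=VO$ is continuous and
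$$
d\Theta_t=B_tO_t\,dt+\sum_l\Gamma^l_tO_t\,dW^l_t .
$$

*Proof.* Two $p\times N$ matrices with the same Gram matrix $S_t$ differ by an orthogonal factor on the right. The Gram–Schmidt procedure gives a Borel choice of this factor. Multiplying $V,B,\Gamma^l$ by it, we may assume that $V=(S^{1/2},0)$, which is $C^1$.

Put $V^\dagger=V^\top S^{-1}$. If $KV^\top$ is antisymmetric, then
$$
\Lambda(K)=V^\dagger K-(V^\dagger K)^\top-V^\dagger KV^\top(V^\dagger)^\top
$$
is antisymmetric and satisfies $V\Lambda(K)=K$. Let $\Lambda_l=\Lambda(\Gamma^l)$ and $K=B-\dot V-\frac12\sum_lV\Lambda_l^2$. Since $V\Lambda_l^2V^\top=-\Gamma^l(\Gamma^l)^\top$, condition (5.3) gives $KV^\top+VK^\top=0$. We may therefore solve the linear SDE
$$
dO=\Big(\Lambda(K)+\frac12\sum_l\Lambda_l^2\Big)O\,dt+\sum_l\Lambda_lO\,dW^l,\qquad O_0=I .
$$
Itô's formula gives $d(O^\top O)=0$ and the stated equation for $VO$. ∎

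Assume (iii). Put $M=p(p+1)+3$ and $N=N_0=2M+p$.

**Step 1. A uniform estimate.** A linear equation of $\mathfrak C_N$ has a linear part $L$ and a forcing $\phi$, which consists of $\xi$ and the values of the coefficients at the origin. We claim that there is $C$ such that
$$
\|(X,Y,Z)\|\le C\|\phi\| \tag{5.4}
$$
whenever the equation and its solution are adapted to the filtration of $W$.

Otherwise there are such equations $(L^j,\phi^j)$ with $\|\phi^j\|\le2^{-j}$ and with solutions of norm one. Partition $\Omega$ into sets $\Omega_j\in\mathcal F_0$ of probabilities $p_j>0$. The equation with
$$
L=\sum_j1_{\Omega_j}L^j,\qquad\phi=\sum_jp_j^{-1/2}1_{\Omega_j}\phi^j
$$
belongs to $\mathfrak C_N$, so it has a solution. Uniqueness for $(L,1_{\Omega_j}\phi)$ shows that, on $\Omega_j$, this solution equals $p_j^{-1/2}$ times the $j$-th solution. Since $\mathcal F_0$ is independent of $W$, its squared norm is $\sum_j1=\infty$. This contradiction proves (5.4).

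**Step 2. A convex relaxation.** For an increment $a$, define the following elements of $\mathbb V$, omitting the scalar components if $q=0$:
$$
s(a)=(vv^\top,m),\qquad\ell(a)=(v\beta^\top+\beta v^\top+\Gamma\Gamma^\top,\ |x|^2).
$$
Then $P(a)=\langle P,s(a)\rangle$ and $\mathcal LP(a)=\langle P,\ell(a)\rangle$.

A *plan* $\pi$ consists of three finite families:

- increments $a_i$ with continuous weights $\chi_i:[0,T]\to\mathbb R_+$;
- initial vectors $v=(Hy,y)$;
- terminal data $(G,x,r,m)$ with $G\in\mathcal G$ and $m\ge|r|^2$, for which we put $v=(x,G(x,r))$.

Summing over the relevant family, let
$$
s_t=\sum\chi_i(t)s(a_i),\quad \ell_t=\sum\chi_i(t)\ell(a_i),\quad s^{\rm in}=\sum(vv^\top,0),\quad s^{\rm out}=\sum(vv^\top,m).
$$
The *size* of the plan is
$$
|\pi|=\int_0^T\sum\chi_i(t)|a_i|^2dt+\sum_{\rm in}|y|^2+\sum_{\rm out}(|x|^2+m).
$$
Its *defect* $D\in C([0,T];\mathbb V)\times\mathbb V$ is given by
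$$
D_t=s^{\rm in}+\int_0^t\ell_u\,du-s_t,\qquad D^{\rm out}=s^{\rm in}+\int_0^T\ell_u\,du-s^{\rm out}.
$$
Plans can be united and rescaled, so the pairs $(D,|\pi|)$ form a convex cone. We claim that there is $C_*$, independent of the plan, such that
$$
|\pi|\le C_*\|D\|_\infty. \tag{5.5}
$$

**Step 3. Proof of (5.5).** Fix $\delta>\|D\|_\infty$. We construct a linear equation of $\mathfrak C_N$ whose forcing is $O(\sqrt\delta)$ and whose solution reproduces the plan.

The vector $(s_t,\ell_t,\sum\chi_i|a_i|^2)$ lies in a space of dimension at most $M$. By Carathéodory's theorem for cones, it is the sum of $(s(a),\ell(a),|a|^2)$ over $M$ rescaled increments. These can be chosen bounded and Borel in $t$: use the first linearly independent subfamily whose positive hull contains the vector. Reduce the initial and terminal families to at most $M$ members in the same way.

Replace each of the $M$ increments $(A,w,m)$ by the pair
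$$
\big(A,\ w/\sqrt2,\ m/2\big),\qquad\big(A^-,\ (x,y,-z,r)/\sqrt2,\ m/2\big).
$$
The two members have the same $v$ and $\beta$ and opposite $\Gamma$, and the three sums are unchanged. Let $V'_t$ be the $p\times2M$ matrix whose columns are the resulting vectors $v$.

Let $S_t$ be $2\delta I$ plus the matrix component of $s^{\rm in}+\int_0^t\ell_u\,du$. Then $S$ is $C^1$, and
$$
\delta I\le\Xi_t:=S_t-V'_t(V'_t)^\top\le3\delta I .
$$
Put $V_t=(V'_t,\Xi_t^{1/2})\in\mathbb R^{p\times N}$. Form $B_t$, $\Gamma^l_t$, $\mathbf z_t$ and $\mathbf r_t$ from the corresponding $\beta$, the $l$-th column of $\Gamma$, $z$ and $r$, with zeros in the last $p$ positions. Then (5.3) holds. In particular, $\Gamma^lV^\top=0$ because the contributions of each pair cancel.

Take $O$ and $\Theta=VO$ from Lemma 5.1. Write $\Theta=\binom XY$ and $Z_t=\mathbf z_tO_t$.

If $q\ge1$, let $m_t^j$ be the memory variables of the $2M$ increments. The scalar component of the defect gives
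$$
|\mathbf r_t|^2\le\sum_jm^j_t\le m_t(X)+\delta. \tag{5.6}
$$
Define an adapted linear functional on paths by
$$
\rho_t(\mathrm x)=\frac1{m_t(X)+\delta}\int_0^t\mathrm x_u\cdot X_u\,du .
$$
By (5.6) and the Cauchy–Schwarz inequality,
$$
|\rho_t(\mathrm x)\mathbf r_t|^2\le m_t(\mathrm x),\qquad|\rho_t(X)\mathbf r_t-\mathbf r_t|\le\sqrt\delta. \tag{5.7}
$$

Let $\mathbf A_t$ be the direct sum of the $2M$ maps attached to the increments and of $p$ copies of a fixed element of $\mathcal A$. Set
$$
L_t(\mathrm x,y,z)=\Big[\mathbf A_t\big(\mathrm x_tO_t^\top,\ yO_t^\top,\ zO_t^\top,\ \rho_t(\mathrm x)\mathbf r_t\big)\Big]O_t ,
$$
where the last argument is absent if $q=0$. By (5.7), $L$ satisfies Definition 2.1(ii) for $\mathcal A_N$. The triple $(X,Y,Z)$ follows the dynamics with linear part $L$, up to a forcing bounded by $C\sqrt\delta$. Indeed, the only errors come from the columns of $\Xi_t^{1/2}$ and from the second inequality in (5.7).

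The terminal condition is handled in the same way. Let $V^{\rm out}$ be the matrix of terminal vectors, padded with zeros to $2M$ columns. The matrix $\Xi^{\rm out}=S_T-V^{\rm out}(V^{\rm out})^\top$ lies between $\delta I$ and $3\delta I$. Hence
$$
\Theta_T=\big(V^{\rm out},(\Xi^{\rm out})^{1/2}\big)O',
$$
where $O'$ is a deterministic orthogonal matrix times $O_T$. Inequalities (5.6) and (5.7) hold at time $T$ for the terminal data. The formula for $L$, written with $O'$ and the maps $G$, therefore gives a linear terminal condition allowed by $\mathcal G_N$. The process satisfies it up to an error $C\sqrt\delta$.

Likewise $\Theta_0=(V^{\rm in},\sqrt{2\delta}\,I)O''$ for an orthogonal $O''$, where $V^{\rm in}$ is the padded matrix of initial vectors. Thus $|X_0-H_NY_0|\le C\sqrt\delta$.

Now (5.4) gives
$$
\sup_t\operatorname{Tr}S_t+\int_0^T|\mathbf z_t|^2dt\le C\delta .
$$
Together with (5.6) and its terminal version, this gives $|\pi|\le C\delta$. Letting $\delta\downarrow\|D\|_\infty$ proves (5.5).

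**Step 4. Separation.** By (5.5), the cone of pairs $(D,|\pi|)$ does not meet the open convex cone $\{(D,\alpha):\alpha>C_*\|D\|_\infty\}$. A separating functional has a nonzero coefficient on $\alpha$, because the open cone contains $(0,1)$. By the Riesz representation theorem, there are a finite $\mathbb V$-valued measure $\nu$ on $[0,T]$ and $\nu^{\rm out}\in\mathbb V$ such that, for every plan,
$$
|\pi|\le\int_{[0,T]}\langle D_t,\nu(dt)\rangle+\langle D^{\rm out},\nu^{\rm out}\rangle .
$$
Put $P_t=-\nu((t,T])-\nu^{\rm out}$ and $P_{0-}=-\nu([0,T])-\nu^{\rm out}$, so that $dP=\nu$. By Fubini's theorem,
$$
|\pi|\le-\langle P_{0-},s^{\rm in}\rangle-\int_0^T\langle P_t,\ell_t\rangle dt-\int_{[0,T]}\langle s_t,dP_t\rangle+\langle P_T,s^{\rm out}\rangle .
$$
Apply this to plans with a single member. We obtain (B2) for $P_{0-}$, (B3) for $P_T$, and the inequality of measures
$$
dP_t(a)+\mathcal LP_t(a)\,dt\le-|a|^2dt\quad\text{on }[0,T].
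$$
The last inequality shows that the jumps of $\Phi$ are negative semidefinite and that those of $\psi$ are nonpositive. So (B2) holds for $P_{0+}$ and (B3) holds for $P_{T-}$. Lemma 3.3 completes the proof. ∎

### 5.3 Proof of Theorem 4.2

By Theorem 4.1 and Lemma 3.3, $\mathfrak C^\varepsilon$ has a smooth bridge $P=(\Phi,\psi)$ on $[0,T]$. Write
$$
Q_t(a)=\dot P_t(a)+\mathcal LP_t(a).
$$
In Steps 1–3, $C$ and $\gamma$ denote positive constants that depend only on $(\varepsilon,d,n,K_0)$. Two quantities are *comparable* if their ratio lies between two such constants. Statements about $\psi$ are to be ignored when $q=0$.

For $A\in\mathcal A$, the values $A'w$ with $A'\in\mathcal A^\varepsilon$ cover the ball of radius $\varepsilon|w|$ around $Aw$. Moving $\beta$ in the direction of $\Phi_tv$ gives
$$
Q_t(a)\le-2\varepsilon|\Phi_tv|\,|w|\quad\text{for all increments of }\mathcal A. \tag{5.8}
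$$
Moving $A^\sigma w$ instead, with $w=(0,0,z,0)$, gives
$$
\Phi_t\Big[\binom{\varsigma}{z}\Big]<0\quad\text{if }z\ne0\text{ and }|\varsigma-A^\sigma(0,0,z,0)|\le\varepsilon|z|. \tag{5.9}
$$

**Step 1. A Harnack-type estimate.** Let $I=[2,T-1]$. We claim that:

(a) on $I$, the number $\psi_t$ and the absolute values of all eigenvalues of $\Phi_t$ are comparable to $|P_t|$;

(b) $|P_t|$ and $|P_s|$ are comparable when $s,t\in I$ and $|t-s|\le1$.

Fix $A\in\mathcal A$, and let $E$ be the span of the eigenvectors of $\Phi_t$ with positive eigenvalues. The decomposition (3.3) holds for this $E$. So for every $(v,r)$ there is a unique $z$, linear in $(v,r)$, such that $\Gamma\in E^k$. For this choice $\Phi_t[\Gamma]\ge0$, and (5.9) forces $\varepsilon|z|\le K_0|(v,r)|$.

With this $z$ and with $m=|r|^2$, the quantity $Q_t(a)$ is a quadratic form $\mathfrak q_t(v,r)$. It satisfies
$$
\dot\Phi_t[v]+\dot\psi_t|r|^2+\psi_t|x|^2-C|\Phi_tv|\,|(v,r)|\ \le\ \mathfrak q_t(v,r)\ \le\ -2\varepsilon|\Phi_tv|\,|(v,r)|. \tag{5.10}
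$$

Let $\mu_1\ge\dots\ge\mu_d>0>\mu_{d+1}\ge\dots\ge\mu_p$ be the eigenvalues of $\Phi_t$. They are Lipschitz in $t$. By first-order perturbation theory [11, Chapter II, §5], for a.e. $t$ there is an orthonormal eigenbasis $(\hat u_i)$ with $\dot\mu_i=\dot\Phi_t[\hat u_i]$.

Put $u_i=|\mu_i|^{-1/2}\hat u_i$, and let $x_i$ be its $x$-component. Since $|\Phi_tu_i|\,|u_i|=1$, (5.10) gives
$$
\frac{\dot\mu_i}{|\mu_i|}+\psi_t|x_i|^2-C\le\mathfrak q_t(u_i,0)\le0. \tag{5.11}
$$

For $i\le d<j$, let $\theta=\log(\mu_i/|\mu_j|)$. Then $\dot\theta=\dot\mu_i/|\mu_i|+\dot\mu_j/|\mu_j|$. Moreover,
$$
|\Phi_t(u_i\pm u_j)|^2\,|u_i\pm u_j|^2=(|\mu_i|+|\mu_j|)\Big(\frac1{|\mu_i|}+\frac1{|\mu_j|}\Big)\ge e^{|\theta|}.
$$
The parallelogram identity, (5.10) and (5.11) now yield
$$
\dot\theta\le C+\tfrac12\big(\mathfrak q_t(u_i+u_j,0)+\mathfrak q_t(u_i-u_j,0)\big)\le C-2\varepsilon e^{|\theta|/2}.
$$

This inequality bounds $\theta$ from both sides. The function $\zeta=e^{-\theta/2}$ satisfies $\dot\zeta\ge\varepsilon-C\zeta$, so $\zeta_t\ge\varepsilon e^{-C}$ for $t\ge1$. The function $\zeta=e^{\theta/2}$ satisfies $\dot\zeta\le C\zeta-\varepsilon$, so $0<\zeta_{t+1}\le e^C\zeta_t-\varepsilon$ for $t\le T-1$. Thus $|\theta|\le C$ on $[1,T-1]$, and all the $|\mu_i|$ are comparable to $|\Phi_t|$ there.

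By (5.11), $\log\mu_1$ increases at rate at most $C$, and $\log|\mu_p|$ decreases at rate at most $C$. Therefore $|\Phi_t|$ and $|\Phi_s|$ are comparable for $s,t\in[1,T-1]$ with $|t-s|\le1$.

To bound $\psi$ from below, apply the parallelogram identity to $(u_p,0)$ and $(0,r)$ with $|r|^2=1/\psi_t$. For $\theta=\log(\psi/|\mu_p|)$, this gives $\dot\theta\le C-2\varepsilon e^{-\theta/2}$. As above, $\theta\ge-C$ on $[0,T-1]$.

To bound $\psi$ from above, sum (5.11) over $i$ and integrate over $[t-1,t]$, where $t\in I$. The increments of the functions $\log|\mu_i|$ over this interval are bounded. Also $\sum_i|x_i|^2\ge d/|\Phi|$. Hence $\int_{t-1}^t\psi_s|\Phi_s|^{-1}ds\le C$. Since $\psi$ decreases, $\psi_t\le C|\Phi_t|$. This proves (a) and (b).

**Step 2. A uniform margin.** By (5.8) and (a), for $t\in I$ and all increments of $\mathcal A$,
$$
Q_t(a)\le-\gamma|P_t|\,|v|^2. \tag{5.12}
$$

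For $A\in\mathcal A$ and $z\neq0$, write $\Gamma_0=\Gamma_A(z)$ and $\Gamma'=\Gamma_0+\kappa|z|\,\Phi_t\Gamma_0/|\Phi_t\Gamma_0|$. If $\kappa(1+K_0)\le\varepsilon(1-\kappa)$, then (5.9) applies to $\Gamma'$. Thus
$$
0>\Phi_t[\Gamma']\ge\Phi_t[\Gamma_0]+2\kappa|z|\,|\Phi_t\Gamma_0|-\kappa^2|\Phi_t|\,|z|^2 .
$$
By (a), a small fixed $\kappa$ gives $\Phi_t[\Gamma_0]\le-\gamma|P_t||z|^2$. In addition, (5.10) gives $\dot\Phi_t[v]\le C|P_t||v|^2$, and we know that $\dot\psi\le0$. Young's inequality therefore yields
$$
Q_t(a)\le|P_t|\big(-\gamma|z|^2+C(|v|^2+m)\big),\qquad t\in I. \tag{5.13}
$$

Now replace $P_t$ by $P_t\exp(-\kappa'\int_0^t1_I(s)\,ds)$, where $\kappa'$ is half the constant $\gamma$ of (5.12). Apart from the positive exponential factor, this adds to $Q_t(a)$, on $I$, the term
$$
-\kappa'P_t(a)\le\kappa'|P_t||v|^2-\kappa'\psi_tm .
$$
By (a), inequality (5.12) improves to $Q_t(a)\le-\gamma|P_t|(|v|^2+m)$. Property (b) and inequality (5.13) persist with new constants. A convex combination of the two inequalities gives
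$$
Q_t(a)\le-\gamma|P_t|\,|a|^2\quad\text{for a.e. }t\in I. \tag{5.14}
$$
The modified $P$ is a Lipschitz bridge for $\mathfrak C$ on $[0,T]$.

**Step 3. Closing and averaging.** Let $\eta>0$ be small, as specified below. Cover the unit sphere of $\mathbb V$ by $M_\eta$ sets of diameter at most $\eta$, and set $T_0=M_\eta+3$. If $T\ge T_0$, there are integers $t_1<t_2$ in $I$ such that
$$
\Big|\frac{P_{t_1}}{|P_{t_1}|}-\frac{P_{t_2}}{|P_{t_2}|}\Big|\le\eta .
$$
Put $\tau=t_2-t_1$, and define $\lambda$ by $e^{-\lambda\tau}=|P_{t_2}|/|P_{t_1}|$. Then $D=e^{-\lambda\tau}P_{t_1}-P_{t_2}$ satisfies $|D|\le\eta|P_{t_2}|$. On $[t_1,t_2]$, let
$$
\hat P_t=P_t+(t-t_2+1)^+D .
$$
By (b), this correction changes $Q_t(a)$ by at most $C\eta|P_t||a|^2$. We fix $\eta$ so that this is at most half the margin in (5.14). Then $\eta$ and $T_0$ depend only on $(\varepsilon,d,n,K_0)$.

The function $\Pi_s=e^{\lambda s}\hat P_{t_1+s}$ satisfies $\Pi_0=\Pi_\tau=P_{t_1}$. Extend it periodically to $\mathbb R$. It is Lipschitz and, for some $c>0$,
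$$
\dot\Pi_s(a)-\lambda\Pi_s(a)+\mathcal L\Pi_s(a)\le-c|a|^2\quad\text{for a.e. }s. \tag{5.15}
$$
The derivative has mean zero over a period. So the constant $\bar\Pi=\frac1\tau\int_0^\tau\Pi_s\,ds$ satisfies (3.1). Its signature is determined in the next step.

**Step 4. Bridges of arbitrary length.** Let $\alpha(s)=(1-s/L_0)^+$ and $L>2L_0$. For $0\le s\le L$, put
$$
\Pi^L_s=\bar\Pi+\alpha(s)(\Pi_s-\bar\Pi)+\alpha(L-s)(\Pi_{s-L}-\bar\Pi).
$$
This is a convex combination of solutions of (5.15), with weights whose derivatives are at most $1/L_0$ in absolute value. For a large fixed $L_0$, it therefore satisfies (5.15) with $c/2$ in place of $c$. Also $\Pi_0^L=\Pi_L^L=P_{t_1}$. Consequently
$$
P^L_t=\begin{cases}
P_t,&0\le t\le t_1,\\
e^{-\lambda(t-t_1)}\,\Pi^L_{t-t_1},&t_1\le t\le t_1+L,\\
e^{-\lambda L}P_{t-L},&t_1+L\le t\le T+L,
\end{cases}
$$
is a bridge for $\mathfrak C$ on $[0,T+L]$. It satisfies (B1) with right-hand side $-c'e^{-\lambda t}|a|^2$, where $c'>0$ does not depend on $L$.

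On a nonempty open interval, $P^L_t$ is a positive multiple of $\bar\Pi$. The same holds, on a smaller interval, for the smooth bridge obtained from $P^L$ in the proof of Lemma 3.3. By Lemma 3.4, the matrix component of $\bar\Pi$ has signature $(d,n)$, and its scalar component is positive if $q\ge1$. This proves (i).

Theorem 4.1 gives wellposedness of every $\mathfrak C_N$ for $T'>T+2L_0$. For the estimate in (ii), take $L=T'-T$ and apply Itô's formula to $\Phi^L_t[(\Delta X_t,\Delta Y_t)]+\psi^L_tm_t(\Delta X)$. The terminal value is nonnegative by (B3). The initial value is at most $C|\xi-\xi'|^2$ by (B2) and Young's inequality, and $P_0^L=P_0$ does not depend on $L$. The bound $-c'e^{-\lambda t}|a|^2$ on the drift then proves (ii).

Finally, (iii) follows from (ii) and Remark 2. ∎
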